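# Amplifying ε-Weakened Robustness: The Optimal Cost in Radius for Every ℓp Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is ε-weakened robust on a ball if it misclassifies less than an ε fraction of the ball. Sampling can check this for moderate ε, but safety requirements ask for very small ε. We study whether a classifier with a constant failure rate can be converted into one with failure rate ε, and how much radius this must cost. We determine the cost up to constant factors for every ℓp norm, every dimension $n$ and every target ε. With $L=\min\{n,\ln(1/\varepsilon)\}$, the radius shrinks by a factor $\sqrt L$ for $\ell_2$, $n^{1/3}+L$ for $\ell_1$, and $n$ for $\ell_\infty$. Thus, for $\ell_\infty$, halving the failure rate costs as much as removing every adversarial example. The upper bounds use a black-box vote that can be certified with a number of samples independent of ε. The lower bounds hold for all methods, including retraining. We also show that every norm whose ball is far from Gaussian in entropy loses a factor $n^{1/4-o(1)}$.

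**Keywords:** deep neural network, robustness, reliability, amplification, curse of dimensionality

## 1 Introduction

Conventional robustness requires a ball around an input to be free of adversarial examples. Huang et al. [1] proposed **ε-weakened robustness** (ε-robustness for short), which tolerates a fraction ε of them. They gave a sampling algorithm for $\ell_1$, $\ell_2$ and $\ell_\infty$ balls, and argued that tolerating ε eases the curse of dimensionality. In their experiments, the radius depends on ε in much the same way for all three norms.

The failure rates that sampling can check are far above those needed in safety-critical systems. For randomized algorithms such a gap is harmless, because repetition reduces the error. Input noise is different: the system receives one noisy input and cannot ask for another. Can the failure rate still be reduced, and at what cost in radius?

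This paper answers the question. The contributions are as follows.

- We determine the optimal loss in radius for every $p\in[1,\infty]$, jointly in $n$ and ε. It is independent of the dimension only for $p=2$.
- We prove a lower bound for arbitrary norms. A polylogarithmic loss is possible only if the unit ball is nearly Gaussian in entropy.
- For $p\in\{1,2,\infty\}$, we determine the loss when only one known noise radius matters. The dimension then disappears for $\ell_1$ but not for $\ell_\infty$.
- We give an optimal amplifier that uses $O(\log(1/\varepsilon))$ forward passes. It is certified with confidence $1-\beta$ from $O(\log(1/\beta))$ samples.

## 2 Preliminaries

### 2.1 Classifiers and ε-Robustness

A classifier is a Borel map $F$ from $\mathbb R^n$ to a finite label set, where $n\ge2$. Let $K$ be the unit ball of a norm $\|\cdot\|$, and let $Z,Z'$ be independent and uniform on $K$. We write $|\cdot|$ for the Euclidean norm and $D$ for relative entropy.

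**Definition 1** (following [1]). $F$ is *ε-robust at $(x,l)$ at radius $r$* if $P(F(x+rZ)\ne l)<\varepsilon$. It is *ε-robust up to $r$* if this holds at every radius in $(0,r]$.

The two notions agree under the monotonicity assumption behind the binary search of [1].

For $\ell_p$ we take $K_p=\{z:\|z\|_p\le n^{1/p}\}$, so that the coordinates of $Z$ have order one. This scaling does not affect ratios of radii. Throughout, $\varepsilon_0\in(0,1/2)$ is fixed, $0<\varepsilon\le\varepsilon_0/2$, and
$$L=\min\{n,\ln(1/\varepsilon)\},\qquad q=\min\{p,2\},\qquad \kappa=(1/2-\varepsilon_0)/4 .$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\varepsilon_0$ and $p$.

### 2.2 Tools

For $p<\infty$, let $X$ have independent coordinates with density $g(t)\propto e^{-|t|^p/p}$. The next lemma is standard; see [12, 13].

**Lemma 1.** Let $K=K_p$ with $p<\infty$.

(a) $X$ has the law of $TZ$, where $T>0$ is independent of $Z$ and $E(T-1)^2\le C/n$.

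(b) The joint density of any $k\le n/2$ coordinates of $Z$ is at most $C$ times that of $X$.

(c) For Borel $u:\mathbb R^n\to[0,1]$, the map $y\mapsto Eu(y+X)$ is $C$-Lipschitz.

*Proof.* For (a), let $nT^p/p$ have the Gamma$(n/p+1)$ law, and use $|T-1|\le|T^p-1|$.

For (b), $Z$ is $X$ conditioned on $\|X\|_p^p/p+E_1=n/p$, where $E_1$ is an independent standard exponential. By Bayes' rule, the density ratio is at most the maximum of the Gamma$((n-k)/p+1)$ density divided by the maximum of the Gamma$(n/p+1)$ density. Both have order $n^{-1/2}$.

For (c), the derivative in a unit direction $v$ is at most $E|\sum_iv_i(g'/g)(X_i)|\le(E|X_1|^{2p-2})^{1/2}$. ∎

We use the following published results. A centered vector is *isotropic* if its covariance is the identity. For such a vector $Y$, let $\Delta(Y)=\frac n2\ln(2\pi e)-h(Y)$, where $h$ is differential entropy. This is the relative entropy of $Y$ to the standard Gaussian. Let $C_P$ be the least constant such that $\operatorname{Var}u(Y)\le C_PE|\nabla u(Y)|^2$ for all smooth $u$.

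- **(F1)** [14, 15] If $Z$ is uniform on $K_p$ and $u$ is 1-Lipschitz, then $P(|u(Z)-Eu(Z)|\ge t)\le Ce^{-ct^q}$.
- **(F2)** Every isotropic log-concave vector has $1\le C_P\le C\ln n$ [17]. For isotropic $\ell_p$ balls, $C_P\le C$ [15, 16].
- **(F3)** [18] If $Y,Y'$ are i.i.d., isotropic and log-concave, and $0<\lambda<1$, then
$$h(\sqrt\lambda\,Y'+\sqrt{1-\lambda}\,Y)\ge h(Y)+c\lambda(1-\lambda)\Delta(Y)/C_P^3 .$$
- **(F4)** [19] If $Y$ has a log-concave density $f$, then $P(|\ln f(Y)+h(Y)|\ge t\sqrt n)\le2e^{-ct}$.
- **(F5)** [20] For $1\le p<2$, the characteristic function $\hat g$ is a multiple of a symmetric $p$-stable density. It is positive and decreasing on $[0,\infty)$. Moreover, $\hat g(\xi)\asymp\xi^{-1-p}$ for $\xi\ge1$, and $|\xi\hat g'(\xi)|\le C\hat g(\xi)$.
- **(F6)** (Shearer's inequality; see [21].) Let $Q_0$ be a product measure, and let a random set $J$ contain each coordinate with probability at most $\rho$. Then the marginals of any $Q$ satisfy $E\,D(Q_J\|(Q_0)_J)\le\rho\,D(Q\|Q_0)$.

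## 3 Limitations of Direct Sampling

The decision algorithm of [1] uses at least $9(1-\varepsilon)/\varepsilon$ samples. No black-box method avoids order $1/\varepsilon$, since fewer queries are likely to miss a randomly placed error set of relative volume ε. To certify much smaller failure rates with black-box access, one must change the classifier.

The new classifier sees only the noisy input and does not know the clean one. It must therefore improve on the old classifier at all of its robust points at once.

## 4 Amplification of ε-Weakened Robustness

**Definition 2 (amplification loss).** $\Lambda_K(\varepsilon)$ is the infimum of all $\Lambda\ge1$ with the following property. For every classifier $F$ there is a classifier $G$ such that, for all $(x,l)$,
$$F\text{ is }\varepsilon_0\text{-robust at }(x,l)\text{ up to }1\ \Longrightarrow\ G\text{ is }\varepsilon\text{-robust at }(x,l)\text{ up to }1/\Lambda .$$

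By scaling, any fixed radius can replace 1. There is no restriction on how $G$ is obtained from $F$.

**Theorem 1.** For every $p\in[1,\infty]$,
$$\Lambda_{K_p}(\varepsilon)\asymp A_p(n)+L^{1/q},\qquad
A_p(n)=\begin{cases}n^{1/(2p+1)}&1\le p<3/2,\\(n\ln n)^{1/4}&p=3/2,\\ n^{1/4}&3/2<p<\infty,\ p\ne2,\\ 1&p=2,\\ n&p=\infty.\end{cases}$$

The loss is invariant under linear changes of coordinates. For a general norm, choose coordinates in which $Z$ is isotropic, and put $\Delta_K=\Delta(Z)$. Ellipsoids have $\Delta_K=O(\ln n)$.

**Theorem 2.** For every norm on $\mathbb R^n$,
$$c\,\frac{\sqrt{\min\{\Delta_K,n\}}}{n^{1/4}\ln^2n}\le\Lambda_K(\varepsilon)\le Cn .$$

In particular, $\Delta_K\ge cn$ forces a loss of $n^{1/4-o(1)}$. Theorem 1 shows that both exponents, $1/4$ and $1$, are optimal.

The decision problem of [1] concerns a single radius. Call $s$ *attainable* if Definition 2 can be met with the conclusion "$G$ is ε-robust at $(x,l)$ at radius $s$". Here $G$ may depend on $s$.

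**Theorem 3.** Let $B_1=L$, $B_2=\sqrt L$ and $B_\infty=\sqrt{nL}$. For $p\in\{1,2,\infty\}$, every $s\le c/B_p$ is attainable. If $L\ge C$, no $s\ge C/B_p$ is attainable.

| Loss in radius | $\ell_1$ | $\ell_2$ | $\ell_\infty$ |
|---|---|---|---|
| All smaller radii (Theorem 1) | $n^{1/3}+L$ | $\sqrt L$ | $n$ |
| One known radius (Theorem 3) | $L$ | $\sqrt L$ | $\sqrt{nL}$ |

The dependence on $n$ has the following source. A sum of two Euclidean noises is a mixture of Euclidean noises. For the other $\ell_p$ norms, a classifier can tell one noise from a sum of two. It can then be robust with one label at a point, and robust with another label at many noisy copies of that point. No amplifier can improve both.

Section 5 proves the upper bounds of Theorems 1 and 2, and reduces their lower bounds to hypothesis tests. The appendices construct these tests and prove Theorem 3.

## 5 Methodology

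### 5.1 Amplifying by a Vote

For a random vector $N$, let $G(y)$ be a most probable value of $F(y+N)$, with ties broken in a fixed order. For a fixed label $l$, put $u(y)=P(F(y+N)=l)$. Then $G(y)=l$ whenever $u(y)>1/2$.

**Arbitrary norms, including $\ell_\infty$.** Take $N=Z$. For $\|v\|\le1$ we have $K\cap(K+v)\supseteq(1-\|v\|)K$, so $|u(y+v)-u(y)|\le n\|v\|$. If $F$ is $\varepsilon_0$-robust at radius 1, then $u(x)\ge1/2+4\kappa$. Hence $u\ge1/2+3\kappa$ on $x+(\kappa/n)K$, and $\Lambda_K\le Cn$.

**Finite $p$.** Take $N=X$. Lemma 1(c) and (F1) give, for $s\le cL^{-1/q}$,
$$Eu(x+sZ)\ge\tfrac12+\kappa\quad\Longrightarrow\quad P\big(u(x+sZ)\le\tfrac12+\tfrac\kappa2\big)<\varepsilon/2. \tag{1}$$
When $L=n$ the probability is zero, because $|Z|\le n^{1/q}$.

It remains to bound the mean. Rescale so that $F$ is $\varepsilon_0$-robust up to a large constant $r_0$. By Lemma 1(a),
$$P(F(x+X)=l)\ge1-\varepsilon_0-P(T>r_0)\ge\tfrac12+3\kappa. \tag{2}$$

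If $p=2$ and $s\le1$, then $X+sZ$ is log-concave and rotation invariant. It therefore has the law of $T'Z$ for an independent $T'$, and comparing second moments gives $ET'^2\le6$. The argument for (2) yields $Eu(x+sZ)\ge1/2+3\kappa$.

For other $p$, define on $(0,1]$
$$\omega_p(s)=\begin{cases}s^{2p+1}&p<3/2,\\ s^4\ln(e/s)&p=3/2,\\ s^4&p>3/2.\end{cases}$$

**Lemma 2.** If $X'$ is an independent copy of $X$, then $\mathrm{TV}(X+sX',X)\le C\sqrt{n\,\omega_p(s)}$.

The proof is in Appendix A. Write $X'=TZ$. Lemma 1 gives
$$|Eu(x+sZ)-Eu(x+sX')|\le Cs\,E|T-1|\,E|Z|\le Cs .$$
With (2) and Lemma 2, this shows that $Eu(x+sZ)\ge1/2+2\kappa$ for all $s\le c/A_p(n)$. Applying (1) proves the upper bound of Theorem 1.

### 5.2 The Cost of a Small Failure Rate

**Lemma 3.** Let $p<\infty$ and $L\ge C$. Then no $s\ge CL^{-1/q}$ is attainable. Consequently, $\Lambda_{K_p}\ge cL^{1/q}$ for all $L$.

*Proof.* Let $e=(1,0,\dots,0)$ if $p\le2$, and $e=(1,\dots,1)/\sqrt n$ otherwise. Let $F(y)$ be the sign of $\langle y,e\rangle$. By Chebyshev's inequality, there is a constant $M$ such that $F$ is $\varepsilon_0$-robust up to 1 at both $Me$ and $-Me$, with opposite labels.

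At radius $s\ge M/a$, the two failure rates of any $G$ sum to at least
$$\operatorname{vol}\big((K_p+ae)\cap(K_p-ae)\big)/\operatorname{vol}K_p. \tag{3}$$

Let $1\le a\le n^{1/q}$, and let $z$ be uniform on $\lambda K_p$ with $\lambda\le1$. With probability at least $1/2$, both signs satisfy
$$\|z\pm ae\|_p^p\le\|z\|_p^p+C_0a^q .$$
For $p\le2$, this holds whenever $|z_1|\le C$. For $p>2$, use Taylor's formula. The linear term $\pm pan^{-1/2}\sum_i|z_i|^{p-1}\operatorname{sgn}z_i$ has mean zero and variance $O(a^2)$, and the remainder is $O(a^2)$.

Choose $a^q=L/(4C_0)$ and $\lambda^p=1-L/(4n)$. Then (3) is at least $\lambda^n/2\ge e^{-L/2}/2\ge2\varepsilon$. So $G$ fails to be ε-robust at one of the two points. For bounded $L$, the last claim follows from $\Lambda\ge1$. ∎

### 5.3 Reduction to Hypothesis Testing

**Definition 3.** Let $0<s\le1\le a^*$ and $\delta>0$. An *$(s,a^*,\delta)$-test* is a pair of Borel sets $\mathcal C,\mathcal D\subseteq\mathbb R^n$ such that:

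- $\mathcal C$ is invariant under positive scaling;
- $P(Z\in\mathcal C)\ge1-\delta$ and $P(Z\in\mathcal D)\ge1-\delta$;
- $P(az'+Z\in\mathcal C)\le\delta$ for all $z'\in\mathcal D$ and all $a\in[s,a^*]$.

**Lemma 4.** There are $a^*$ and $\delta$, depending only on $\varepsilon_0$, such that any $(s,a^*,\delta)$-test gives $\Lambda_K(\varepsilon)\ge1/s$.

*Proof.* Assume that $Z$ is isotropic, and let $\delta=\varepsilon_0/8$. Choose a sector with apex 0 in the plane of the first two coordinates whose preimage $H\subseteq\mathbb R^n$ has $P(Z\in H)=\varepsilon_0-2\delta$.

Let $H'$ consist of the points of $H$ whose projection is farther than $\delta/4$ from both boundary lines. An isotropic log-concave density on $\mathbb R$ is at most 1, so $P(Z\in H')\ge\varepsilon_0-3\delta$. By Chebyshev's inequality, we can choose $a^*$ so that
$$P(az'+Z\notin H)\le\delta\qquad\text{for }z'\in H',\ a\ge a^*. \tag{4}$$

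Let $F=1$ on $\mathcal C\setminus H$ and $F=0$ elsewhere. At $(0,1)$ its failure rate is at most $\varepsilon_0-\delta$ at every radius.

Put $S=s(H'\cap\mathcal D)$. For $sz'\in S$ and $0<t\le1$, we have $F(sz'+tZ)=F(az'+Z)$ with $a=s/t\ge s$. This equals 1 with probability at most $\delta$, by the test if $a\le a^*$ and by (4) otherwise. Thus $F$ is $\varepsilon_0$-robust up to 1 at $(x',0)$ for every $x'\in S$.

Suppose that $\Lambda_K<1/s$, and let $G$ be the amplified classifier. It is ε-robust at each $(x',0)$ at arbitrarily small radii. So no point of $S$ is a density point of $\{G\ne0\}$. By Lebesgue's density theorem, $G=0$ almost everywhere on $S$.

The failure rate of $G$ at $(0,1)$ at radius $s$ is therefore at least $P(sZ\in S)\ge\varepsilon_0-4\delta\ge\varepsilon$. This is a contradiction. ∎

Appendix B constructs the tests that complete Theorems 1 and 2. For $\ell_\infty$, the resulting $F$ is computed by a ReLU network with $O(n)$ neurons.

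## 6 Algorithms

Let $N$ be the noise of Section 5.1. For finite $p$, divide it by $r_0$, so that the hypothesis on $F$ again refers to radius 1.

> **Algorithm 1 (amplified prediction).** On input $y$, evaluate $F(y+N)$ on $\lceil C\ln(2/\varepsilon)\rceil$ independent copies of $N$. Return the most frequent label.

> **Algorithm 2 (certification).** On input $(x,l,s,\beta)$, evaluate $F(x+sZ+N)$ on $\lceil C\ln(1/\beta)\rceil$ independent copies of $(Z,N)$. Return SAT if the fraction equal to $l$ is at least $1/2+3\kappa/2$. Otherwise return UNKNOWN.

**Corollary 1.** Let $s\le c/(A_p(n)+L^{1/q})$.

(a) If $F$ is $\varepsilon_0$-robust at $(x,l)$ up to 1, Algorithm 2 returns SAT with probability at least $1-\beta$.

(b) For any $F$, if Algorithm 1 mislabels $x+sZ$ with probability at least ε, Algorithm 2 returns SAT with probability at most $\beta$.

*Proof.* Algorithm 2 estimates $m=Eu(x+sZ)$. In case (a), Section 5.1 gives $m\ge1/2+2\kappa$.

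For (b), note that (1) also holds for $p=\infty$, since $u$ varies by at most $2ns$ on the ball. If $m\ge1/2+\kappa$, then (1) and Hoeffding's inequality show that Algorithm 1 errs with probability less than ε. So $m<1/2+\kappa$ in case (b). Hoeffding's inequality now gives both claims. ∎

## 7 Multi-label Extension

As in [1], one may accept any label in a set $\Omega$. Suppose that $|\Omega|\le j$ and $\varepsilon_0<1/(j+1)$. If $P(F(y+N)\in\Omega)>j/(j+1)$, then every most probable label lies in $\Omega$.

The proofs of the upper bounds in Theorems 1–3 therefore apply with $j/(j+1)$ in place of $1/2$, and with constants that also depend on $j$. The amplifier need not know $\Omega$. The lower bounds already hold for singletons.

## 8 Related Work

The closest work is [1], which supplies the definition and the three norms. Other sampling methods [2, 3] also need at least order $1/\varepsilon$ samples. PROVEN [4] derives probabilistic bounds from worst-case relaxations of the network. Robey et al. [5] train for probabilistic robustness. Franceschi et al. [6] compare uniform $\ell_p$ noise with adversarial perturbations for linear and nearly flat classifiers.

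The vote in Section 5.1 is randomized smoothing [7], and its Gaussian Lipschitz property appears in [8]. The $\ell_2$ upper bound is a short consequence of that property and concentration of measure. Known dimension barriers [9, 10, 11] concern worst-case certificates obtained by smoothing. Our lower bounds concern random noise, apply to every amplifier, and already hold for halving the failure rate. We are not aware of an earlier determination of this loss.

Three further ideas are classical. The special role of $\ell_2$ reflects Pólya's characterization of the Gaussian law by stability. Appendix C uses the self-decomposability of the Laplace law. It also uses the fact that uniform noise plus suitable lattice noise is uniform, which is familiar from the comparison of location experiments [22].

## 9 Conclusion

We determined, up to constant factors, the radius lost in amplifying ε-weakened robustness for every $\ell_p$ norm. Among these norms, only the Euclidean one avoids a polynomial loss in the dimension. The lower bounds are worst-case statements, and particular trained networks may lose less. We have not optimized the constants or run experiments. For general norms, the exact loss between the two bounds of Theorem 2 remains open.

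## References

1. P. Huang, Y. Yang, M. Liu, F. Jia, F. Ma, J. Zhang. ε-weakened robustness of deep neural networks. arXiv:2110.15764, 2021.
2. T. Baluta, Z. L. Chua, K. S. Meel, P. Saxena. Scalable quantitative verification for deep neural networks. arXiv:2002.06864.
3. B. G. Anderson, S. Sojoudi. Data-driven certification of neural networks with random input noise. arXiv:2010.01171.
4. T.-W. Weng et al. PROVEN: Certifying robustness of neural networks with a probabilistic approach. arXiv:1812.08329.
5. A. Robey, L. Chamon, G. Pappas, H. Hassani. Probabilistically robust learning: Balancing average- and worst-case performance. ICML 2022.
6. J.-Y. Franceschi, A. Fawzi, O. Fawzi. Robustness of classifiers to uniform ℓp and Gaussian noise. AISTATS 2018.
7. J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.
8. H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS 2019.
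9. A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify ℓ∞ robustness for high-dimensional images. JMLR 21, 2020.
10. A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML 2020.
11. G. Yang et al. Randomized smoothing of all shapes and sizes. ICML 2020.
12. F. Barthe, O. Guédon, S. Mendelson, A. Naor. A probabilistic approach to the geometry of the $\ell_p^n$-ball. Ann. Probab. 33, 2005.
13. P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincaré Probab. Statist. 23, 1987.
14. G. Schechtman, J. Zinn. Concentration on the $\ell_p^n$ ball. Lecture Notes in Math. 1745, 2000.
15. R. Latała, J. O. Wojtaszczyk. On the infimum convolution inequality. Studia Math. 189, 2008.
16. S. Sodin. An isoperimetric inequality on the ℓp balls. Ann. Inst. H. Poincaré Probab. Statist. 44, 2008.
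17. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.
18. R. Eldan, D. Mikulincer. Stability of the Shannon–Stam inequality via the Föllmer process. Probab. Theory Related Fields 177, 2020.
19. S. Bobkov, M. Madiman. Concentration of the information in data with log-concave distributions. Ann. Probab. 39, 2011.
20. V. M. Zolotarev. One-Dimensional Stable Distributions. AMS, 1986.
21. M. Madiman, P. Tetali. Information inequalities for joint distributions, with interpretations and applications. IEEE Trans. Inform. Theory 56, 2010.
22. E. L. Lehmann. Comparing location experiments. Ann. Statist. 16, 1988.

## Appendices

### A Proof of Lemma 2

Let $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. For $0<v\le1$, write $g_\pm=g(\cdot\pm v)$, $\phi=\sqrt g$ and $\phi_\pm=\sqrt{g_\pm}$. We first show that
$$H^2\big(\tfrac12(g_++g_-),g\big)\le C\omega_p(v). \tag{5}$$

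Pointwise,
$$0\le\sqrt{\tfrac12(g_++g_-)}-\tfrac12(\phi_++\phi_-)\le\tfrac12\big(g_+^{1/4}-g_-^{1/4}\big)^2 .$$
The right side has $L^2$ norm at most $2v^2\|(g^{1/4})'\|_4^2\le Cv^2$.

It remains to bound $\phi_++\phi_--2\phi$. On $[-2v,2v]$ it is $O(v^p)$, which contributes $O(v^{2p+1})$ to its squared norm. Elsewhere, Taylor's formula and Jensen's inequality bound the contribution by
$$v^4\int_{|t|>v}\phi''(t)^2dt\le Cv^4\Big(1+\int_v^1t^{2p-4}dt\Big)\le C\omega_p(v).$$
This proves (5).

The variable $X_1'$ is symmetric, and $H^2$ is convex and at most 2. So $H^2$ between the laws of $X_1+sX_1'$ and $X_1$ is at most $CE\omega_p(\min\{1,s|X_1'|\})\le C\omega_p(s)$. Finally, $H^2$ is subadditive over products and $\mathrm{TV}\le H$. ∎

### B Construction of the Tests

Fix $a^*$ and $\delta$ from Lemma 4. We may assume that $n$ is large, since $\Lambda\ge1$.

#### B.1 The cube: a test with $s=C/n$

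Let $\mathcal C$ be the set of $z$ whose second largest absolute coordinate is at least $(1-C_0/n)\|z\|_\infty$. Then $P(Z\notin\mathcal C)=(1-C_0/n)^{n-1}\le\delta$ for large $C_0$.

Let $\mathcal D$ be the set of $z'$ in the cube with
$$nv/2\le\#\{i:|z'_i|>1-v\}\le2nv\qquad\text{for all }v\in[C_1/\sqrt n,1].$$
By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $P(Z\in\mathcal D)\ge1-\delta$ for large $C_1$.

Fix $z'\in\mathcal D$ and $a\in[s,a^*]$. The variables $Y_i=|az_i'+Z_i|$ are independent, have densities at most 1, and satisfy $Y_i\le1+a|z_i'|$. If $az'+Z\in\mathcal C$, the two largest differ by at most $\zeta=C_0(1+a^*)/n$.

Put $\eta=\sqrt{k/(an)}$, $w=a\eta$ and $t=1+a-w$, so that $n\eta w=k$. Choose the constant $k$ large, and then the constant $sn$ much larger. This gives $2C_1/\sqrt n\le\eta\le1/2$ and $\zeta\le w\le1$. Consequently:

- at least $n\eta/4$ of the $Y_i$ exceed $t$ with probability at least $w/4$ each;
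- at most $2n\eta$ can exceed $t$, each with probability at most $w$;
- at most $4n\eta$ can exceed $t-\zeta$.

On the event $az'+Z\in\mathcal C$, either no $Y_i$ exceeds $t$, or one does and another is within $\zeta$ of it. Hence
$$P(az'+Z\in\mathcal C)\le e^{-k/16}+2k\cdot4n\eta\cdot2\zeta\le e^{-k/16}+16kC_0(1+a^*)\sqrt{k/(sn)}\le\delta .$$

#### B.2 The range $1\le p\le3/2$: a test with $s=C/A_p(n)$

This test detects the smoothing of the cusp of $g$ at zero. It uses only the first $2k$ coordinates, where $k=\lfloor n/4\rfloor$. By Lemma 1(b), we may replace $Z,Z'$ by $X,X'$ after reducing $\delta$ by a constant factor.

Let $w(\xi)=\xi^{1-p}$ on $[\xi_0,1/s]$ and $w=0$ elsewhere, where $\xi_0$ is a large constant. Put
$$\phi(t)=\int w(\xi)\cos(\xi t)\,d\xi,\qquad V=\int w^2,\qquad M=\int w\hat g .$$
Then $M\le C$, $V\ge1$ and $s^4V\ge c\,\omega_p(s)$. By Plancherel's theorem, $\|\phi\|_2^2=\pi V$. Define
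$$\sigma(z)^2=\frac{\sum_{i\le k}z_i^2}{kEX_1^2},\qquad S(z)=\frac1k\sum_{k<i\le2k}\phi\big(z_i/\sigma(z)\big).$$
The statistic $S$ is scale invariant.

For a vector $x'$, let $\psi(v)=k^{-1}\sum_{k<i\le2k}\cos(vx_i')$. Let $\mathcal D$ consist of the $x'$ satisfying:

- $\sigma(x')^2\le2$;
- $|\psi-\hat g|\le n^{-1/3}$ on $[0,n]$;
- $\psi(v)\le1-cv^2$ on $[0,1]$.

These conditions hold for $X'$ with probability tending to 1. The second follows from Hoeffding's inequality on a grid of mesh $1/n$, because $\psi$ is $O(1)$-Lipschitz with high probability. The third holds once a constant fraction of the $|x_i'|$ lie in $[1/2,1]$. By (F5), on $\mathcal D$ we have $\psi(v)\le1-c\min\{1,v^2\}$ throughout $[0,n]$.

Fix $x'\in\mathcal D$ and $a\in[0,a^*]$, and let $Y=ax'+X$. By Chebyshev's inequality, except with probability $\delta/2$, the value $\sigma=\sigma(Y)$ satisfies
$$1-C/\sqrt n\le\sigma^2\le1+2a^2+C/\sqrt n .$$
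Condition on such a value. Since $g$ is bounded, $S(Y)$ has variance at most $CV/n$. Its mean is
$$m_a=\int w(\xi)\,\hat g(\xi/\sigma)\,\psi(a\xi/\sigma)\,d\xi .$$

By (F5), $m_0\ge M-C/\sqrt n$. For general $a$, (F5) also gives $\hat g(\xi/\sigma)\le(1+C/\sqrt n)(1+2a^2)^C\hat g(\xi)$. We claim that
$$(1+2a^2)^C\,\psi(a\xi/\sigma)_+\le1-c\min\{1,a^2\xi^2\}\qquad\text{for }\xi_0\le\xi\le1/s .$$
If $a$ is below a small constant $a_0$, the first factor is $1+O(a^2)$. The bound on $\psi$ absorbs it when $\xi_0$ is large. If $a\ge a_0$, a large $\xi_0$ makes $\hat g(a\xi/\sigma)$ so small that the left side is at most $1/2$. This proves the claim.

For $a\ge s$, it follows that
$$m_a\le M+C/\sqrt n-cs^2\int w\hat g\,\xi^2d\xi\le M+C/\sqrt n-c_1s^2V .$$
Take $\mathcal C=\{S\ge M-c_1s^2V/2\}$. The gap $s^2V$ exceeds the standard deviation and the $C/\sqrt n$ terms by a factor at least $c\sqrt{n\,\omega_p(s)}$. This factor is as large as needed when $s=C/A_p(n)$ with $C$ large. Chebyshev's inequality, applied at $a=0$ and at $a\ge s$, gives both error bounds.

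#### B.3 Arbitrary norms

Let $Z$ be isotropic, and put $\theta=\min\{1,\Delta_K/(nC_P^3)\}$. We construct a test with
$$s^2=C\,\frac{\sqrt{C_P}+\ln(1/\theta)}{\theta\sqrt n}, \tag{6}$$
assuming that $s\le1$. Otherwise the bound $\Lambda_K\ge1/s$ is trivial.

Let $\eta=C_0\sqrt{C_P/n}$ and
$$\mathcal C=\{z:\|z\|\le(1+\eta)|z|/\sqrt n\}.$$
We have $\operatorname{Var}|Z|^2\le4nC_P$. Thus, for large $C_0$, $P(Z\in\mathcal C)\ge1-\delta$ and $P(|Z'|^2\le(1+\eta)n)\ge1-\delta/2$.

Fix $z'$ with $|z'|^2\le(1+\eta)n$. By Chebyshev's inequality, $|az'+Z|^2\le(1+a^2)(1+C\eta)n$ except with probability $\delta/2$. Hence
$$P(az'+Z\in\mathcal C)\le\delta/2+P\big(\|az'+Z\|\le R(a)\big),\qquad R(a)=e^{C\eta}\sqrt{1+a^2}. \tag{7}$$

Let $Y_a=(aZ'+Z)/\sqrt{1+a^2}$. By (F3), there is $c_1\in(0,1]$ with
$$h(Y_a)\ge\ln\operatorname{vol}K+c_1\theta na^2\qquad\text{for }a\le a^*.$$
Define $b_0=s$ and $b_{j+1}^2=(1+c_1\theta/2)b_j^2$, and consider the indices with $b_j\le a^*$. The event $\|b_jZ'+Z\|\le R(b_{j+1})$ places $Y_{b_j}$ in a set whose log-volume is at most
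$$\ln\operatorname{vol}K+C\eta n+c_1\theta nb_j^2/4\le h(Y_{b_j})-c_1\theta nb_j^2/2 .$$
The last inequality uses (6).

A log-concave $Y$ lies in a set of log-volume at most $h(Y)-2v$ with probability at most $e^{-v}+2e^{-cv/\sqrt n}$. To see this, split according to whether its density exceeds $e^{v-h(Y)}$, and apply (F4). Therefore
$$\sum_jP\big(\|b_jZ'+Z\|\le R(b_{j+1})\big)\le\sum_j3e^{-c\theta\sqrt n\,b_j^2}\le\frac C\theta e^{-c\theta\sqrt n\,s^2}\le\frac{\delta^2}4 .$$

Let $\mathcal D$ consist of the $z'$ with $|z'|^2\le(1+\eta)n$ and $P(\|b_jz'+Z\|\le R(b_{j+1}))\le\delta/2$ for all $j$. Markov's inequality gives $P(Z'\in\mathcal D)\ge1-\delta$.

For fixed $R$, the function $a\mapsto P(\|az'+Z\|\le R)$ is even and log-concave, so it is nonincreasing for $a\ge0$. For $z'\in\mathcal D$ and $a\in[b_j,b_{j+1}]$, the last term of (7) is therefore at most $\delta/2$. This completes the test.

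**Proof of Theorem 2.** If $\theta<n^{-1/2}$, the lower bound follows from $\Lambda_K\ge1$ and (F2). Otherwise, (F2) and (6) give $s^2\le C\sqrt n\ln^4n/\min\{\Delta_K,n\}$, and Lemma 4 applies. The upper bound was proved in Section 5.1. ∎

**Proof of Theorem 1.** Only the bound $\Lambda\ge cn^{1/4}$ for $3/2<p<\infty$, $p\ne2$, remains. By subadditivity of entropy, $\Delta_{K_p}/n$ is at least the relative entropy of the standardized coordinate $Z_1$ to $N(0,1)$. By Lemma 1(a), this coordinate converges in law to a non-Gaussian limit. Lower semicontinuity of relative entropy gives $\Delta_{K_p}\ge cn$ for large $n$. Since $C_P\le C$, we have $\theta\ge c$, and (6) gives $s\le Cn^{-1/4}$. ∎

### C Proof of Theorem 3

Lemma 3 gives the lower bounds for $p=1,2$. Theorem 1 gives the upper bound for $p=2$, and for all three norms when $L=n$. In C.1 and C.2 we may therefore assume that $L=\ln(1/\varepsilon)$.

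Both upper bounds use the vote of Section 5.1 with a new noise $N$. Let $B=\{z:u(x+sz)\le1/2\}$. We may assume that $P(Z\in B)=e^{-k}>0$, and we must show that $k>L$. Let $W$ be $Z$ conditioned on $B$, so that $Eu(x+sW)\le1/2$.

#### C.1 Upper bound for $\ell_1$

Scale as in (2). Independently for each $i$, let $N_i=0$ with probability $s^2$, and let $N_i$ be standard Laplace otherwise. Characteristic functions show that $sX+N$ has the law of $X$. Hence $Eu(x+sX)\ge1/2+3\kappa$. Let $J=\{i:N_i=0\}$.

By Lemma 1(b), any $\lfloor n/2\rfloor$ coordinates of $W$ have relative entropy at most $k+C$ to those of $X$. Given $|J|\le n/2$, view $J$ as a random subset of a random set of $\lfloor n/2\rfloor$ coordinates. Since $P(|J|>n/2)\le2s^2$, (F6) and Pinsker's inequality give
$$\mathrm{TV}\big((J,W_J),(J,X_J)\big)\le Cs\sqrt{k+1}. \tag{8}$$

Call $(J,w_J)$ *regular* if $|J|\le n/2$ and $\big|\|w_J\|_1-|J|\big|\le\sqrt n$. The pair $(J,X_J)$ is irregular with probability at most $3s^2$.

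Fix a regular pair. By Lemma 1(c), the conditional probability that $F(x+sw+N)=l$ is a $Cs$-Lipschitz function of $w_{J^c}$. Given $Z_J=w_J$, the vector $Z_{J^c}$ is uniform on the ball $K_1$ of dimension $n-|J|$, scaled by a factor $1+O(n^{-1/2})$. The mean of that Lipschitz function changes:

- by at most $Cs$ if $Z_{J^c}$ is replaced by $X_{J^c}$, by Lemma 1(a);
- by at most $Cs(1+k')$ if we condition on $B$, by (F1), where $k'=-\ln P(Z\in B\mid Z_J=w_J)$.

The chain rule for relative entropy gives $Ek'\le k$ when $w_J=W_J$. Combining these bounds with (8),
$$3\kappa\le Eu(x+sX)-Eu(x+sW)\le Cs(1+k).$$
Thus $k>L$ whenever $s\le c/L$.

#### C.2 Upper bound for $\ell_\infty$

Let $\ell=\kappa^2/(4L)$ and $s\le c/\sqrt{nL}$, so that $s\le\ell/4$. Choose a multiple $t$ of $s$ in $[1/2,1]$, and cut $[-t,t]$ into cells of length $2s$.

Generate each $N_i$ independently as follows. Choose a cell uniformly, and let $a$ be its center. With probability $\min\{1,(t-s-|a|)/\ell\}$, output a uniform point of the cell. Otherwise output $a$.

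This probability is zero on the two end cells. It changes by at most $2s/\ell$ between adjacent cells, and it equals 1 away from the ends. Consequently, $sZ_i+N_i$ is supported on $[-t,t]$ and has density $(1+O(s/\ell))/(2t)$. The density is exactly $1/(2t)$ on $I=[-t+2\ell,t-2\ell]$.

Its $\chi^2$ divergence from the uniform law on $[-t,t]$ is therefore $O(s^2/\ell)$. Hence
$$\mathrm{TV}(sZ+N,tZ)\le C\sqrt{ns^2/\ell}\le\kappa,\qquad\text{so}\qquad Eu(x+sZ)\ge\tfrac12+3\kappa .$$

For every fixed $z_i\in[-1,1]$, the law of $sz_i+N_i$ has density $1/(2t)$ on $I$. So $sz+N$ can be generated from $z_J$ alone, where $J$ contains each coordinate independently with probability $2\ell/t\le4\ell$. Data processing and (F6) give $D(sW+N\,\|\,sZ+N)\le4\ell k$. Pinsker's inequality then gives $3\kappa\le\sqrt{2\ell k}$, so $k>L$.

#### C.3 Lower bound for $\ell_\infty$

Let $m=\lfloor n/2\rfloor$ and $\ell=C_1s\sqrt{n/L}$. Choose $C_1$ large first, and then take $L$ and $s\sqrt{nL}$ larger than a suitable constant.

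Let $y$ have independent coordinates: the first $m$ are $N(0,\ell^2)$, and the others are uniform on $[-s,s]$. Form $x^0$ by rounding the first $m$ coordinates to the nearest even multiple of $s$. Form $x^1$ by rounding them to the nearest odd multiple. Set the remaining coordinates of both vectors to zero.

Call $y$ *good* if $\|x^0\|_1,\|x^1\|_1\le Cn\ell$ and
$$\#\{i\le m:0<x^1_i\le2t\}\ge cn\min\{1,t/\ell\}\qquad\text{for all }t\ge s/2 .$$
The count includes every $i\le m$ with $0<y_i<t$. Also $s/\ell$ is a large multiple of $n^{-1/2}$. So the Markov and DKW inequalities show that $y$ is good with probability at least $4/5$.

**No classifier is ε-robust at radius $s$ at both $(x^0,0)$ and $(x^1,1)$ for all good $y$.** On a rounding cell centered at $a$, the Gaussian log-density varies by at most $2s(|a|+s)/\ell^2$. The relative entropy of the conditional law to the uniform law on the cell is at most the square of this quantity. Hence, for $b\in\{0,1\}$,
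$$E\,D\big(\operatorname{law}(y\mid x^b)\,\big\|\,\operatorname{law}(x^b+sZ\mid x^b)\big)\le Cns^2/\ell^2=CL/C_1^2 .$$

An event of $Q_0$-probability at most ε has $Q$-probability at most $(D(Q\|Q_0)+\ln2)/\ln(1/\varepsilon)$. A classifier $G$ with the stated robustness would therefore satisfy $P(y\text{ is good and }G(y)\ne b)\le1/5$ for both values of $b$. This contradicts $P(y\text{ is good})\ge4/5$.

**One classifier $F$ is $\varepsilon_0$-robust up to 1 at all these pairs.** On input $z$, let $\tau=\max_{i>m}|z_i|$. Suppose that $z=x^b+tZ$ with $t\le1$. Except with probability $\varepsilon_0/4$, we have $t(1-C/n)\le\tau\le t$. Condition on such a $\tau$, which is independent of the first $m$ coordinates.

If $\tau<3s/4$, let $F(z)=0$ exactly when $\sum_{i\le m}\cos(\pi z_i/s)>0$. Here $t<0.8s$, and each summand has mean $(-1)^b\sin(\pi t/s)/(\pi t/s)$. This mean is bounded away from zero, so the error probability is $O(1/n)$.

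Otherwise, put
$$\phi(v)=\sin(\pi v/s)\mathbf 1_{v>0},\qquad S=\sum_{i\le m}\phi(z_i-\tau).$$
With $t$ in place of $\tau$, a coordinate with $x_i^b=a$ contributes the mean
$$\frac1{2t}\int_{a-2t}^a\phi=\frac s{2\pi t}\Big[\cos\frac{\pi(a-2t)_+}s-\cos\frac{\pi a_+}s\Big].$$
This is nonpositive for even multiples $a$ of $s$ and nonnegative for odd multiples. It equals $s/(\pi t)$ for odd multiples in $(0,2t]$. The total mean is thus at most 0 for $b=0$. For $b=1$ it is at least
$$\Gamma(t)=c_2\,ns/\max\{t,\ell\}.$$

For good $y$, the expected number of $i\le m$ with $z_i>\tau$ is at most $\nu=Cn\ell/\max\{t,\ell\}$; here we use $n\ell\ge1$. So $\operatorname{Var}S\le\nu$. Since $\phi$ is $(\pi/s)$-Lipschitz, using $\tau$ instead of $t$ changes the mean by at most $C\nu/(ns)$. Both errors are small compared with the gap:
$$\frac{\nu}{ns\,\Gamma(t)}\le\frac{C\ell}{ns^2}=\frac{CC_1}{s\sqrt{nL}},\qquad
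\frac{\nu}{\Gamma(t)^2}\le C\max\Big\{\frac{C_1}{s\sqrt{nL}},\frac{C_1^2}L\Big\}.$$

Let $F(z)=1$ exactly when $S>\Gamma(\tau)/2$. We have $\Gamma(t)\le\Gamma(\tau)\le1.1\,\Gamma(t)$. Chebyshev's inequality shows that the total error probability is below $\varepsilon_0$ for every $t\le1$. Hence $s$ is not attainable. ∎
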